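# The Volume and Conditioning of Typical Minima in Overparameterized Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Sareen et al. (2026) showed that splitting neurons preconditions the Hessian, and bounded from below the volume of near-minima created by one extra neuron. We determine the exact order of this volume, and the preconditioners that carry it, for networks with one hidden layer. For two classes of analytic activations, containing theirs and tanh, the probability of initializing at loss at most $\epsilon$ is $\epsilon^{\lambda_n+o(1)}$. We give $\lambda_n$ in closed form for every teacher, all input and output dimensions, and all sufficiently large widths $n$. This exponent is the learning coefficient of singular learning theory, for which only upper bounds were available in wide networks with several inputs. We also extend the preconditioning theorem to every global minimum of these networks, and prove that almost all of the volume lies where the surplus neurons form a single cluster.

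## 1 Introduction

A network that is wider than its target requires has a continuum of global minima, obtained by duplicating neurons and adding neurons whose outputs cancel (Fukumizu and Amari, 2000; Şimşek et al., 2021). Sareen et al. (2026) identified two mechanisms by which these symmetries may help optimization. We sharpen both results and then connect them.

**Mechanism 1: Preconditioning.** Their Theorem 5.3 states that a proportional split turns the nonzero spectrum of the Hessian $H$ into that of $K^{1/2}HK^{1/2}$, with $K$ diagonal. This leaves open the spectrum at other minima, and which $K$ occurs at a typical one.

**Mechanism 2: Volume.** Let $P_n(\epsilon)$ be the probability that a random width-$n$ network has loss at most $\epsilon$. For scalar input and output, and a base network with nondegenerate Hessian, their Section 7 gives $P_{n+1}/P_n\gtrsim\epsilon^{1/4}$. The exact exponent of $P_n$ is known for one input (Aoyagi and Watanabe, 2005a; Aoyagi, 2009). For wide networks with several inputs, earlier work bounds it from above (Aoyagi, 2013; Kurumadani, 2026; Watanabe, 2026). The last of these papers notes that its dependence on the size of the network is unknown.

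**Contributions.**

- We give a block-diagonal preconditioning formula that holds at every global minimum (Section 3).
- Our main result is the exact exponent of $P_n(\epsilon)$ in all dimensions and at all large widths (Section 4).
- We locate the minima that carry the volume. For the activation used to validate the theory of Sareen et al., and teachers with at least two neurons, their condition number grows at least linearly with width, although minima with bounded condition number exist (Section 5).

## 2 Preliminaries

**Parameter Space and Loss.** Write $N=d_{\rm in}$ and $M=d_{\rm out}$, and let
$$f_\theta(x)=\sum_{i=1}^n a_i\,\sigma(w_i\cdot x),\qquad \mathcal L(\theta)=\tfrac12\,\mathbb E_{x\sim\mathcal D}|f_\theta(x)-f^*(x)|^2,$$
where $w_i\in\mathbb R^N$ and $a_i\in\mathbb R^M$. We assume that the support of $\mathcal D$ has nonempty interior, and that $\mathbb E\sup_{|w|\le C}|\partial_w^\alpha\sigma(w\cdot x)|^2<\infty$ for all $C$ and $\alpha$.

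**Activations.** The activation is real analytic on $\mathbb R$ and has one of two types, recorded by $\tau$.

- *Full* ($\tau=1$): $\sigma^{(j)}(0)\neq0$ for all $j\ge0$. An example is the sum of a softplus and a scaled sigmoid used by Şimşek et al. and Sareen et al.
- *Odd* ($\tau=0$): $\sigma^{(j)}(0)\ne0$ exactly when $j$ is odd. Examples are tanh and erf.

Gaussian inputs are allowed in all these examples.

**Realizability.** The teacher is $f^*(x)=\sum_{j=1}^{n_f}a_j^*\sigma(w_j^*\cdot x)$, with $\tau\le n_f\le n$, all $a_j^*\ne0$, and distinct $w_j^*$. In the odd case the $w_j^*$ are nonzero and distinct up to sign.

**Initialization.** We draw $\theta$ uniformly from a box $[-b,b]^{n(N+M)}$, where all teacher weights lie in $(-b,b)$. The value of $b$ may depend on $n$. We set $P_n(\epsilon)=\Pr[\mathcal L(\theta)\le\epsilon]$.

## 3 Overparameterization as Block Preconditioning

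Let $\theta$ be any global minimum, and let $v_1,\dots,v_s$ be its distinct incoming weights. Define
$$m_j=\#\{i:w_i=v_j\},\qquad A_j=\sum_{i:\,w_i=v_j}a_ia_i^\top .$$
Let $G=\Phi^*\Phi$ be the Gram matrix in $L^2(\mathcal D;\mathbb R^M)$ of the linear map
$$\Phi\big((c_j,C_j)_j\big)(x)=\sum_j \big(c_j\,\sigma(v_j\cdot x)+C_jx\,\sigma'(v_j\cdot x)\big),\qquad c_j\in\mathbb R^M,\ C_j\in\mathbb R^{M\times N}.$$

**Theorem 3.1 (Block Preconditioning).** *The Hessian at $\theta$ has the same nonzero eigenvalues as $K^{1/2}GK^{1/2}$, where $K$ maps $(c_j,C_j)_j$ to $(m_jc_j,A_jC_j)_j$. If $\sigma$ is full, then $G$ is positive definite and the Hessian has rank $\sum_j(M+N\operatorname{rank}A_j)$.*

The proof is a short computation (Appendix A.3).

> **Example: Recovering the Diagonal Formula.** A proportional split $a_i=\alpha_ia_j^*$ has $A_j=(\sum_i\alpha_i^2)\,a_j^*a_j^{*\top}$. This gives the factors $m_j$ and $\sum_i\alpha_i^2$ of Sareen et al. For a full activation, a per-weight split with $\operatorname{rank}A_j>1$ raises the rank of the Hessian, and so does a 0-type neuron at a new position. No diagonal rescaling of the teacher's Hessian describes those minima.

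## 4 Probability of Initializing Near Minima

For $k\ge0$ define
$$\mathcal A_k=\{\alpha\in\mathbb Z_{\ge0}^N:\ |\alpha|\le k,\ \sigma^{(|\alpha|)}(0)\neq0\},\qquad D_k=|\mathcal A_k|,\qquad W_k=\sum_{\alpha\in\mathcal A_k}\alpha_1 .$$
For a full activation, $D_k=\binom{N+k}{N}$ and $W_k=\binom{N+k}{N+1}$. Let $\varphi$ be the piecewise linear function with corners $(MW_k,MD_k)$. The segment contributed by degree $k$ has slope $N/k$, so $\varphi$ is concave. Put
$$\Gamma(h)=\frac1N\sum_{i=1}^N\varphi(h+N+1-2i).$$
We write $\Gamma_\tau$ when the type matters.

**Theorem 4.1 (Exact Volume Exponent).** *There is $n_0$, depending only on $N$ and $M$, such that whenever $n\ge n_f+n_0$,*
$$P_n(\epsilon)=\epsilon^{\lambda_n+o(1)}\quad(\epsilon\to0),\qquad \boxed{\,2\lambda_n=(n_f-\tau)(N+M)+\Gamma(n-n_f+\tau).\,}$$

Riemann sums give $D_k\sim k^N/((2-\tau)N!)$ and $W_k\sim kD_k/(N+1)$. Substituting these into the corners and slopes of $\varphi$ gives the growth with width.

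**Corollary 4.2 (Cost of a Neuron).** *For a fixed teacher, as $n\to\infty$,*
$$\lambda_n\sim\frac{N+1}2\left(\frac{M\,n^N}{(2-\tau)(N+1)!}\right)^{1/(N+1)},\qquad \lambda_{n+1}-\lambda_n\sim\frac N{N+1}\cdot\frac{\lambda_n}{n}.$$

Thus the power of $\epsilon$ in $P_{n+1}/P_n$ is positive and has order $n^{-1/(N+1)}$. This replaces the fixed power $1/4$ in the bound of Sareen et al.

For tanh and large $h=n-n_f$, the bound of Kurumadani (2026), which agrees with one of Aoyagi (2013), reads $2\lambda_n\le n_f(N+M)+\varphi(h)$. By Theorem 4.1 it is an equality exactly when no corner $MW_k$ lies in $(h-N+1,h+N-1)$. For each $N\ge2$ it is therefore exact at most widths and strict at infinitely many. Corollary 4.2 also replaces the leading constant $\frac N2(2M/(N-1)!)^{1/(N+1)}$ of Watanabe (2026) by the optimal one, which is smaller.

> **Example: Two Inputs.** Take a full activation, $N=2$, $M=n_f=1$ and $n=\binom{k+2}3$ with $k$ large. Then $2\lambda_n=\binom{k+2}2-\frac1{k(k+1)}$. The exponent is attained by placing the incoming weights in a freely rotating ellipse about $w_1^*$, with axes $\epsilon^{1/(2k)}$ and $\epsilon^{1/(2k+2)}$.

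A simpler argument gives a bound with no threshold on the width. It already yields the constant in Corollary 4.2.

**Proposition 4.3 (All Widths).** *If $k\ge1$ and $n>D_k$, then $P_n(\epsilon)\le\epsilon^{\lambda-o(1)}$, where $2\lambda=D_k\min\{M,(n-D_k)/W_k\}$.*

The main difficulty in Theorem 4.1 is to exclude every other arrangement of the neurons, such as clustering along curves or surfaces. We exchange the outgoing weights for a random polynomial, so that the neurons become independent points in one sublevel set (Appendix A). We then show that a set which fills little of its bounding ellipsoid has a larger Vandermonde determinant than its measure alone would force (Appendix B). This gain reduces the problem to ellipsoids, where it is a linear program (Appendix C).

## 5 Conditioning of Typical Minima

Call $(w_1,\dots,w_n)$ *collapsed* in the following cases.

- For full $\sigma$: one teacher weight occurs $n-n_f+1$ times, and each of the others occurs once.
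- For odd $\sigma$: each teacher weight occurs once up to sign, and the remaining $w_i$ are zero.

Let $\mathcal M$ be the set of global minima in the box whose incoming weights are collapsed.

**Theorem 5.1 (Typical Minima).** *Let $n\ge n_f+n_0$. Conditionally on $\mathcal L(\theta)\le\epsilon$, the distance from $\theta$ to $\mathcal M$ tends to zero in probability as $\epsilon\to0$.*

Write $\kappa$ for the ratio of the largest to the smallest nonzero Hessian eigenvalue.

**Corollary 5.2 (Typical and Best Conditioning).** *Let $\sigma$ be full and $n_f\ge2$. There are $c,C>0$, independent of $n$, such that every point of $\mathcal M$ has $\kappa\ge c(n-n_f+1)$, while for $n\ge(2M+1)n_f$ some global minimum in the box has $\kappa\le C$.*

## 6 Discussion

### 6.1 Implications for Optimization

At small loss the two mechanisms can favor different minima. The well-conditioned minima of Corollary 5.2 share the surplus neurons evenly among the teacher's neurons. The volume lies where all of them sit in one place, and for tanh no teacher neuron is split there at all. In this regime, volume alone cannot explain why an optimizer would find the well-conditioned minima.

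### 6.2 Limitations and Future Work

We treat one hidden layer with an analytic activation and no trainable biases. The limit $\epsilon\to0$ is taken at fixed width, and constants and logarithmic factors are not determined. Our results are thus compatible with $P_{n+1}>P_n$ at a fixed tolerance. The proof gives a large threshold $n_0$, and we do not determine the exponent below it. We make no claim about training dynamics.

## 7 Conclusion

At large width, the volume exponent of a shallow network is an explicit count of monomials and grows like $n^{N/(N+1)}$. The volume concentrates on collapsed minima, and block preconditioning gives their spectrum.

## References

- M. Aoyagi (2009). Log canonical threshold of Vandermonde matrix type singularities and generalization error of a three-layered neural network in Bayesian estimation. *Int. J. Pure Appl. Math.* 52.
- M. Aoyagi (2013). Consideration on singularities in learning theory and the learning coefficient. *Entropy* 15.
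- M. Aoyagi (2019). Learning coefficient of Vandermonde matrix-type singularities in model selection. *Entropy* 21.
- M. Aoyagi, S. Watanabe (2005a). Resolution of singularities and the generalization error with Bayesian estimation for layered neural network. *IEICE Trans.* J88-D-II.
- M. Aoyagi, S. Watanabe (2005b). Stochastic complexities of reduced rank regression in Bayesian estimation. *Neural Networks* 18.
- K. Fujita, Y. Odaka (2018). On the K-stability of Fano varieties and anticanonical divisors. *Tohoku Math. J.* 70.
- K. Fukumizu, S. Amari (2000). Local minima and plateaus in hierarchical structures of multilayer perceptrons. *Neural Networks* 13.
- P. Gressman (2019). Geometric averaging operators and nonconcentration inequalities. arXiv:1906.04599.
- P. Kergin (1980). A natural interpolation of $C^K$ functions. *J. Approx. Theory* 29.
- J. Kobialka et al. (2026). On the interplay of priors and overparametrization in Bayesian neural network posteriors. arXiv:2603.22030.
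- Y. Kurumadani (2026). Upper bounds for local learning coefficients of three-layer neural networks. arXiv:2603.12785.
- C. Micchelli (1980). A constructive approach to Kergin interpolation in $\mathbb R^k$. *Rocky Mountain J. Math.* 10.
- R. Muirhead (1982). *Aspects of Multivariate Statistical Theory.* Wiley.
- K. Sareen, M. Pedramfar, S.-O. Kaba, M. Shakerinava, S. Ravanbakhsh (2026). The role of symmetry in optimizing overparameterized networks. arXiv:2604.25150.
- B. Şimşek et al. (2021). Geometry of the loss landscape in overparameterized neural networks: symmetries and invariances. *ICML*.
- S. Watanabe (2001). Learning efficiency of redundant neural networks in Bayesian estimation. *IEEE Trans. Neural Networks* 12.
- S. Watanabe (2009). *Algebraic Geometry and Statistical Learning Theory.* Cambridge.
- S. Watanabe (2026). A statistical difference between single-layer learning and hierarchical learning in wide neural networks. arXiv:2607.23397.
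- T. Wolff (1995). An improved bound for Kakeya type maximal functions. *Rev. Mat. Iberoamericana* 11.
- Y. Wu, P. Yang (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.* 48.

## A Reduction to Moments

Put $\xi=\sqrt\epsilon$. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on the fixed data, including the width and an auxiliary $\eta>0$. They never depend on $\xi$ or on the set being estimated. We write $|E|$ for Lebesgue measure, $\|p\|_E=\sup_E|p|$, and $Q$ for a fixed large cube centered at the origin. Let $\mathcal P_k$ be the span of the monomials with exponents in $\mathcal A_k$.

### A.1 The Loss as a Moment Norm

Fix an integer $R\ge2(n+n_f)$ that also exceeds every degree $k$ used below. For an $\mathbb R^M$-valued measure $\mu$, let $[\mu]_1$ be the Euclidean norm of its moments of degree at most $R$. Let $[\mu]_0$ be the norm of those of odd degree. Then $[\mu]_0=[\mu^o]_1$, where $\mu^o$ is the odd part of $\mu$.

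We use Kergin interpolation (Kergin, 1980; Micchelli, 1980). Given $f\in C^R(Q)$ and at most $R+1$ points of $Q$, some polynomial of degree at most $R$ agrees with $f$ at those points and has coefficients $O(\|f\|_{C^R(Q)})$, uniformly in the points. Hence, if $\mu$ consists of at most $R+1$ atoms in $Q$,
$$\Big|\int f\,d\mu\Big|\lesssim\|f\|_{C^R(Q)}\,[\mu]_1.\tag{1}$$

**Lemma A.1.** *Let $\mu_\theta=\sum_ia_i\delta_{w_i}-\sum_ja_j^*\delta_{w_j^*}$. On the box, $\mathcal L(\theta)\asymp[\mu_\theta]_\tau^2$.*

*Proof.* We have $f_\theta(x)-f^*(x)=\int\sigma(w\cdot x)\,d\mu_\theta(w)$. In the odd case replace $\mu_\theta$ by $\mu_\theta^o$ throughout. The upper bound follows from (1).

For the lower bound, let $S$ be a compactly supported distribution in $w$. The function $F(x)=S(\sigma(w\cdot x))$ is real analytic, and $\partial^\alpha F(0)=\sigma^{(|\alpha|)}(0)S(w^\alpha)$. Since the support of $\mathcal D$ has interior,
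$$F=0\ \ \mathcal D\text{-a.e.}\quad\Longrightarrow\quad S(w^\alpha)=0\ \text{ whenever }\sigma^{(|\alpha|)}(0)\neq0.\tag{2}$$
Suppose that $\mathcal L(\theta_l)/[\mu_{\theta_l}]_\tau^2\to0$. By (1), the measures $\mu_{\theta_l}/[\mu_{\theta_l}]_\tau$ are bounded in the dual of $C^R(Q)$. A subsequence converges weak-$*$ to some $S$ with $[S]_\tau=1$. Fatou's lemma gives $F=0$ almost everywhere, contradicting (2). ∎

### A.2 Exchanging Outgoing Weights for a Polynomial

**Lemma A.2.** *Fix $c,C>0$. Uniformly in $w_1,\dots,w_m\in Q$,*
$$\Big|\Big\{a:|a|\le c,\ \big[\textstyle\sum_ia_i\delta_{w_i}\big]_\tau\le C\xi\Big\}\Big|\asymp\big|\{g\in\mathcal P_R^M:\|g\|\le1,\ |g(w_i)|\le\xi\ \forall i\}\big|,$$
*where $\|g\|$ is the norm of the coefficient vector.*

*Proof.* In each output coordinate, the two constraints are given by the matrix $(w_i^\alpha)_{\alpha\in\mathcal A_R,\,i\le m}$ and by its transpose. These have the same nonzero singular values $s_j$. Both volumes are comparable to $\prod_j\min(1,\xi/s_j)^M$. ∎

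### A.3 Proof of Theorem 3.1

At zero loss the Hessian is $J^*J$, where $J$ is the derivative of $\theta\mapsto f_\theta$. We have $J=\Phi B$, where
$$B(\dot a,\dot w)=\Big(\sum_{w_i=v_j}\dot a_i,\ \sum_{w_i=v_j}a_i\dot w_i^\top\Big)_j.$$
The transpose $B^\top$ assigns $(c_j,C_j^\top a_i)$ to a neuron $i$ located at $v_j$, so $BB^\top=K$. Therefore $B^\top GB$, $GK$ and $K^{1/2}GK^{1/2}$ have the same nonzero eigenvalues.

Let $\sigma$ be full and $\Phi(c,C)=0$. By (2), $\sum_j(c_jp(v_j)+C_j\nabla p(v_j))=0$ for every polynomial $p$. Hermite interpolation gives $(c,C)=0$. So $G$ is positive definite, and the rank of the Hessian is that of $K$. ∎

## B Vandermonde Determinants of Thin Sets

For a finite set $\Lambda$ of exponents, let $\mathcal P_\Lambda$ be the span of its monomials, and put
$$V_\Lambda(E)=\sup_{x_1,\dots,x_{|\Lambda|}\in E}\big|\det(x_j^\alpha)_{j,\alpha}\big|,\qquad V_\emptyset=1.$$
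We abbreviate $V_k=V_{\mathcal A_k}$. Let $\pi_u$ be orthogonal projection along $u\ne0$, and let $\pi_i=\pi_{e_i}$. A point has zero-dimensional measure $1$. We use two elementary facts.

**(V1)** If linear functionals on $\mathcal P_\Lambda$ satisfy $|\ell_j(p)|\le\|p\|_E$, then $|\det(\ell_j(x^\alpha))|\le V_\Lambda(E)$. Indeed, cofactor expansion writes the determinant as $\ell_j(p)$ for some $p\in\mathcal P_\Lambda$, so the functionals can be replaced one at a time by evaluations on $E$. In particular, if $\|p\|_{E'}\lesssim\|p\|_E$ on $\mathcal P_\Lambda$, then $V_\Lambda(E')\lesssim V_\Lambda(E)$.

**(V2)** If $E$ lies in a fixed bounded set and $\Lambda'\subset\Lambda$, then $V_\Lambda(E)\lesssim V_{\Lambda'}(E)$, by Laplace expansion.

### B.1 Slicing

Write $x=(x',x_N)$ and $\Lambda_j=\{\alpha':(\alpha',j)\in\Lambda\}$.

**Lemma B.1.** *Let $Z\subset\mathbb R^{N-1}$. Suppose that $t_j\|q\|_Z\le\|p\|_E$ whenever $p\in\mathcal P_\Lambda$ equals $q(x')x_N^j$ plus terms of lower degree in $x_N$. Then $V_\Lambda(E)\ge\prod_jt_j^{|\Lambda_j|}V_{\Lambda_j}(Z)$.*

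*Proof.* Choose $|\Lambda_j|$ points $x'\in Z$ for each $j$. By Hahn–Banach, each functional $p\mapsto t_jq(x')$ extends to $\mathcal P_\Lambda$ with the bound $\|p\|_E$. It vanishes on monomials with $\alpha_N<j$, so the matrix in (V1) is block triangular. Its diagonal blocks are $t_j$ times Vandermonde matrices for $\Lambda_j$. Take the supremum over the points. ∎

**Lemma B.2.** *Let $\Lambda$ consist of all exponents whose degree lies in a given finite set, and let $W=\sum_{\alpha\in\Lambda}\alpha_1$. For $\eta>0$ and compact $E\subset Q$, we have $V_\Lambda(E)\gtrsim|E|^{W+\eta}$.*

*Proof.* We use induction on $N$. Each $\Lambda_j$ has the same form in dimension $N-1$, so for nonempty compact $Z$ in a fixed bounded set and any $\eta'>0$,
$$\prod_jV_{\Lambda_j}(Z)\gtrsim|Z|^{W+\eta'}.\tag{3}$$
When $N=1$, both sides equal $1$.

Assume $|E|>0$. Let $Z_t$ be the compact set of $x'$ over which the fiber of $E$ has length at least $t$, and put $m=\sup_tt|Z_t|$. Then
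$$|E|=\int|Z_t|\,dt\le\int_0^C\min(C,m/t)\,dt\lesssim m\log(2+1/m).$$
So some $t\lesssim1$ has $t|Z_t|\gtrsim|E|^{1+\eta'}$.

A set of length at least $t$ contains a point at distance at least $t/(4j)$ from any $j$ given roots. Applied in each fiber, this verifies the hypothesis of Lemma B.1 with $Z=Z_t$ and $t_j\asymp t^j$. Since $\sum_jj|\Lambda_j|=W$, we obtain
$$V_\Lambda(E)\gtrsim t^W|Z_t|^{W+\eta'}\gtrsim|E|^{(1+\eta')(W+\eta')}.$$
Take $\eta'$ small. ∎

**Lemma B.3.** *Let $F$ be compact with $|\pi_iF|\le s$ for all $i$. Let $p$ be a polynomial of degree at most $R$, and let $\nu>0$. Outside a subset of $F$ of measure $O(s/\nu)$, we have $|\partial^\beta p(x)|\le\nu^{|\beta|}|p(x)|$ for all $\beta$.*

*Proof.* At an exceptional point, $|\partial_iq|>\nu|q|$ for some $i$ and some derivative $q$ of $p$, possibly $p$ itself. On a line parallel to $e_i$ where $q\not\equiv0$, we have $q'(t)/q(t)=\sum_l(t-z_l)^{-1}$, summed over the roots. The point is therefore within $R/\nu$ of a root. This excludes length at most $2R^2/\nu$ on each line. Integrate over $\pi_iF$ and sum over $i$ and $q$. ∎

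### B.2 A Strict Gain After Normalization

The exponent $W$ in Lemma B.2 is attained by ellipsoids centered at the origin. The key step is that it improves once the ellipsoidal shape has been removed.

Let $\mathbb G$ be the group of invertible affine maps if $\tau=1$, and of invertible linear maps if $\tau=0$. It preserves $\mathcal P_k$. Put
$$j_0=\Big\lfloor\frac{Nk}{N+1}\Big\rfloor,\qquad U_k=\sum_{\alpha\in\mathcal A_k}(\alpha_1-j_0)_+ .$$

**Lemma B.4 (Gain).** *Let $k\ge1$ and $0<\eta\le\frac14$, and let $E\subset Q$ be compact with $|E|>0$. There are $T\in\mathbb G$ with coefficients $O(1)$, and a compact $F\subset[-1,1]^N$ with $T(F)\subset E$, such that:*

1. *$|E|\lesssim|T(F)|^{1-2\eta}$;*
2. *every compact $F'\subset F$ with $|F'|\ge|F|/2$ satisfies $V_k(F')\gtrsim|F|^{W_k-U_k/N+\eta}$.*

*Proof.* **Choosing $F$.** For compact $Y$ of positive measure, define
$$\Delta(Y)=\max|\det(x_1-x_0,\dots,x_N-x_0)|,\qquad \operatorname{sh}(Y)=\sup_{u=x_1-x_0\neq0}|u|\,|\pi_uY|.$$
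Here $x_1,\dots,x_N\in Y$, while $x_0\in Y$ if $\tau=1$ and $x_0=0$ if $\tau=0$. Both quantities increase with $Y$, and both are multiplied by $|\det T|$ under $T\in\mathbb G$.

Take points attaining $\Delta(Y)$ and set $T_Y(y)=x_0+\sum_iy_i(x_i-x_0)$. Cramer's rule shows that $\tilde Y=T_Y^{-1}Y$ lies in $[-1,1]^N$. Also $\Delta(\tilde Y)=1$, and $\operatorname{sh}(\tilde Y)\ge|\pi_i\tilde Y|\ge|\tilde Y|/2$ for each $i$. Hence $\Delta(Y)$ and $\operatorname{sh}(Y)$ are both $\gtrsim|Y|$, and
$$I(Y):=\frac{|Y|}{(\Delta(Y)\operatorname{sh}(Y))^{\eta}}\lesssim|Y|^{1-2\eta}.$$

Choose $Y\subset E$ with $I(Y)$ at least half the supremum over compact subsets of $E$. Put $T=T_Y$ and $F=\tilde Y$. Then $|E|\lesssim I(E)\le2I(Y)$, which proves claim 1.

If $F''\subset F$ is compact and $|F''|\ge|F|/4$, then $I(TF'')\le2I(TF)$ gives $\Delta(F'')\operatorname{sh}(F'')\ge8^{-1/\eta}\Delta(F)\operatorname{sh}(F)$. By monotonicity of each factor,
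$$\Delta(F'')\gtrsim1,\qquad\operatorname{sh}(F'')\gtrsim s:=\operatorname{sh}(F).\tag{4}$$
Put $\rho=|F|/s$. The Loomis–Whitney inequality $|F|^{N-1}\le\prod_i|\pi_iF|\le s^N$ gives
$$\rho\le|F|^{1/N}\le2.\tag{5}$$

**Derivative bounds.** Take points of $F'$ attaining $V_k(F')>0$. Their Lagrange basis of $\mathcal P_k$ is bounded by $1$ on $F'$. Apply Lemma B.3 to each basis polynomial, with $\nu=C/\rho$ and $C$ large. Expanding in this basis, we obtain a compact $F''\subset F'$ with $|F''|\ge|F|/4$ and
$$|\partial^\beta p(x)|\lesssim\rho^{-|\beta|}\|p\|_{F'}\qquad(x\in F'',\ p\in\mathcal P_k).\tag{6}$$
By (4), these bounds hold at the vertices of a bounded simplex of volume $\gtrsim1$. When $\tau=0$, take the vertices $-x_1,x_1,\dots,x_N$ and use that $p$ is odd.

A polynomial of degree at most $k$ is determined by its derivatives of order at most $j_0$ at these vertices. To see this, write it as $\sum_{|\beta|=k}c_\beta z^\beta$ in barycentric coordinates $z_0,\dots,z_N$. If the derivatives vanish at vertex $i$, then $c_\beta=0$ whenever $\beta_i\ge k-j_0=\lceil k/(N+1)\rceil$. Every $\beta$ has such an index $i$.

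The simplices in question range over a compact family, so all coefficients of $p$ are $O(\rho^{-j_0}\|p\|_{F'})$. Thus (6) improves to
$$|\partial^\beta p(x)|\lesssim\rho^{-\min(|\beta|,j_0)}\|p\|_{F'}\qquad(x\in F'').\tag{7}$$

**Slicing.** By (4), some direction $u$ has $|\pi_uF''|\gtrsim s$. Rotate this direction to $e_N$, which leaves $V_k$ unchanged. For $p$ as in Lemma B.1 we have $\partial_N^jp=j!\,q$. So (7) verifies the hypothesis of that lemma for the set $F'$, with $Z=\pi_NF''$ and $t_j\asymp\rho^{\min(j,j_0)}$. By (3) and (5),
$$V_k(F')\gtrsim\rho^{W_k-U_k}s^{W_k+\eta}=|F|^{W_k+\eta}\rho^{-U_k-\eta}\gtrsim|F|^{W_k-U_k/N+\eta}.\qquad∎$$

## C Volume of One Cluster

Given $h$, put $h_i=h+N+1-2i$. Let $k$ be the least integer with $MW_k\ge h_1$, and let $k'=k-2+\tau$ be the preceding admissible degree. As $h\to\infty$, Riemann sums give
$$\frac{h}{MW_k}\to1,\qquad \frac{D_k}{W_k}\to0,\qquad \frac{U_k}{W_k}\to(N+1)^{-N-1}.$$
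Hence, for all $h$ above a threshold depending only on $N$ and $M$,
$$k'\ge2N,\qquad h\ge ND_k+M(W_k-U_k/N+1).\tag{8}$$
We assume (8) in this appendix.

### C.1 The Linear Program

For $\gamma\in\mathbb R^N$ put
$$\Psi(\gamma)=\sum_ih_i\gamma_i+M\sum_{\alpha\in\mathcal A_k}(1-\alpha\cdot\gamma)_+.$$
Let $\gamma_i^*=1/k$ if $h_i\ge MW_{k'}$, and $\gamma_i^*=1/k'$ otherwise. Then $\gamma_1^*\le\dots\le\gamma_N^*$.

**Lemma C.1.** *We have $\min\Psi=\Psi(\gamma^*)=\Gamma(h)$.*

*Proof.* We have $\alpha\cdot\gamma^*\le1$ for $|\alpha|\le k'$, and $\alpha\cdot\gamma^*\ge1$ for $|\alpha|\ge k$. Therefore
$$\Psi(\gamma^*)=MD_{k'}+\sum_i(h_i-MW_{k'})\gamma_i^*.$$
This equals $\Gamma(h)$, because each $h_i$ lies on one of the two segments of $\varphi$ that meet at $MW_{k'}$, and their slopes are $N/k'$ and $N/k$.

For minimality we construct $y_\alpha\in[0,1]$ with $M\sum_\alpha y_\alpha\alpha_i=h_i$ for all $i$. Start with $y=1$ on $\mathcal A_{k'}$ and $y=0$ in degree $k$.

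- If $h_N<MW_{k'}$, then every $|h_i-MW_{k'}|$ is at most $2N$. Meet the $i$-th equation by lowering $y_{k'e_i}$ when $h_i<MW_{k'}$, and by raising $y_{ke_i}$ otherwise.
- If $h_N\ge MW_{k'}$, give all degree-$k$ exponents other than the $ke_i$ a common value in $[0,1]$. Take it as large as the condition $M\sum y_\alpha\alpha_N\le h_N$ allows. Either this value is $1$ or the $N$-th equation holds. In both cases each remaining deficit lies in $[0,Mk]$, and we fill it with $y_{ke_i}$.

Then $\Psi(\gamma)\ge\sum_ih_i\gamma_i+M\sum_\alpha y_\alpha(1-\alpha\cdot\gamma)=M\sum_\alpha y_\alpha$. Equality holds at $\gamma^*$, since $y_\alpha$ was changed only where $\alpha\cdot\gamma^*=1$. ∎

### C.2 The Upper Bound

Under Lebesgue measure on real $N\times N$ matrices, the singular values $s_1\ge\dots\ge s_N$ have density proportional to $\prod_{i<j}(s_i^2-s_j^2)$ (Muirhead, 1982). So for $r_1\ge\dots\ge r_N>0$,
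$$|\{A:s_i\le Cr_i\ \forall i\}|\lesssim\prod_ir_i^{2N+1-2i}\lesssim|\{A:\ r_i\le4^is_i\le2r_i\ \forall i\}|.\tag{9}$$

**Proposition C.2.** *Within any fixed bounded set, the $(a_i,w_i)_{i\le h+\tau}$ with $[\sum_ia_i\delta_{w_i}]_\tau\le C\xi$ have volume at most $\xi^{\Gamma(h)-o(1)}$.*

*Proof.* Put $E_g=\{w\in Q:|g(w)|\le\xi\}$. By Lemma A.2 and Fubini's theorem, the volume is at most a constant times
$$\int_{\|g\|\le1}|E_g|^{h+\tau}\,dg.\tag{10}$$
Those $g$ with $|E_g|\le\xi^{\Gamma(h)}$ contribute $O(\xi^{\Gamma(h)})$. We cover the other $g$ by finitely many convex sets.

**Scales.** Apply Lemma B.4 to $E_g$. The singular values of the linear part of $T$, and the number $|F|$, are all $O(1)$. Their product is $|T(F)|\gtrsim\xi^{2\Gamma(h)}$. Choose dyadic numbers $1\ge r_1\ge\dots\ge r_N$ comparable to the singular values, and a dyadic $\delta\le1$ comparable to $|F|$. There are $O(\log^{N+1}(1/\xi))$ possible pairs $(r,\delta)$, and
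$$|E_g|^{h+\tau}\lesssim\xi^{-4\eta(h+\tau)\Gamma(h)}\Big(\delta\prod_ir_i\Big)^{h+\tau}.\tag{11}$$

**Frames.** Fix $r$ and a compact neighborhood $\mathcal U$ of the identity in $\mathbb G\subset\mathbb R^{N(N+\tau)}$. Among the maps $T$ that occur with this $r$, choose a maximal family of maps $T_0$ whose sets $T_0\mathcal U$ are disjoint. Each such set has measure $\asymp\prod r_i^{N+\tau}$. By (9), the family has
$$O\Big(\prod_ir_i^{N+1-\tau-2i}\Big)\tag{12}$$
members. By maximality, every $T$ equals $T_0S$ for some member $T_0$ and some $S$ in a fixed compact subset of $\mathbb G$. After enlarging that subset, the singular value decomposition lets us take
$$T_0(y)=z+O\operatorname{diag}(r)y,$$
with $O$ orthogonal, $z$ bounded, and $z=0$ if $\tau=0$.

**Grid points.** We have $|g\circ T|\le\xi$ on $F$. Apply Lemma B.3 to the coordinates of $g\circ T$, with $s=2^{N-1}$ and $\nu=C/\delta$. By Taylor's formula, there is a compact $F'\subset F$ with $|F'|\ge|F|/2$ such that $|g\circ T|\lesssim\xi$ within distance $O(\delta)$ of $F'$.

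Let $X$ be the set of points of $\delta\mathbb Z^N$ within $\ell^\infty$-distance $(k+1)\delta$ of $S(F')$. Then $X$ lies in a fixed bounded set, and $|g\circ T_0|\lesssim\xi$ on $X$. Lagrange interpolation on blocks of $(k+1)^N$ grid points gives $\|p\|_{S(F')}\lesssim\|p\|_X$ for $p\in\mathcal P_k$.

Let $\Lambda=\{\alpha\in\mathcal A_k:r^\alpha>\xi\}$ and $\omega=W_k-U_k/N+\eta$. By (V2), (V1) and Lemma B.4,
$$V_\Lambda(X)\gtrsim V_k(X)\gtrsim V_k(SF')\asymp V_k(F')\gtrsim\delta^\omega.$$
So there are grid points $y_1,\dots,y_{|\Lambda|}$ with $|\det(y_j^\alpha)|\gtrsim\delta^\omega$ and $|g(T_0y_j)|\lesssim\xi$. The number of possible tuples is $O(\delta^{-ND_k})$.

**Summation.** Fix $r$, $\delta$, $T_0$ and the tuple. Write $g(z+Ou)=\sum_\alpha g_\alpha u^\alpha$. This change of coefficients is bounded and has bounded inverse. With the other coefficients frozen, the map $(g_\alpha)_{\alpha\in\Lambda}\mapsto(g(T_0y_j))_j$ has Jacobian $\gtrsim(\delta^\omega\prod_\Lambda r^\alpha)^M$. The $g$ that satisfy the constraints thus form a convex set of volume
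$$\lesssim\delta^{-M\omega}\prod_{\alpha\in\mathcal A_k}\min(1,\xi/r^\alpha)^M.$$
Multiply this by (11), by (12), and by the number of tuples. Writing $r_i=\xi^{\gamma_i}$, we find that each pair $(r,\delta)$ contributes to (10) at most a constant times
$$\xi^{-4\eta(h+\tau)\Gamma(h)}\ \delta^{\,h+\tau-ND_k-M\omega}\ \xi^{\Psi(\gamma)}.$$
The exponent of $\delta$ is nonnegative by (8), which is where the gain $U_k$ is needed. Also $\Psi(\gamma)\ge\Gamma(h)$ by Lemma C.1. Sum over $(r,\delta)$ and recall that $\eta$ is arbitrary. ∎

## D Proofs of the Main Results

### D.1 Lower Bound on $P_n$

Put $h=n-n_f+\tau$ and $r_i=\xi^{\gamma_i^*}$, and assume (8). Let $z=w_1^*$ if $\tau=1$, and $z=0$ if $\tau=0$. Match each teacher neuron with index $j>\tau$ by one student, to within $\xi$. This contributes volume $\asymp\xi^{(n_f-\tau)(N+M)}$.

Place the remaining $h$ students at $w_i=z+Ay_i$. Here $A$ ranges over the right-hand set in (9), $y_i=e_i$ for $i\le N$, and each other $y_i$ ranges over a fixed small ball. These positions lie in the box for small $\xi$, and they fill a volume
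$$\asymp\prod_ir_i^{2N+1-2i}\cdot\prod_ir_i^{h-N}=\prod_ir_i^{h_i}.$$

In the coordinates $w=z+Ou$ given by the left singular vectors of $A$, all positions satisfy $|u_l|\lesssim r_l$. A polynomial $g$ with coefficients $|g_\alpha|\le c\min(1,\xi/r^\alpha)$ therefore has $|g(w_i)|\le\xi$. Moreover $r^\alpha\le\xi$ for $|\alpha|\ge k$. By Lemma A.2, the $a$ in any fixed small ball about $0$ with $[\sum a_i\delta_{w_i}]_\tau\le\xi$ have volume
$$\gtrsim\prod_{\alpha\in\mathcal A_k}\min(1,\xi/r^\alpha)^M.$$

If $\tau=1$, these students must also reproduce the first teacher neuron. Since $h\ge D_k$, we may choose the balls so that their centers, together with the $e_i$, include all lattice points of $\mathcal A_k$. These points contain $0$ and are unisolvent for polynomials of degree at most $k$. For small balls there are thus weights $\beta_i$, close to a standard basis vector, with $\sum_i\beta_ip(y_i)=p(0)$ on $\mathcal P_k$. Expanding about $z$ gives
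$$\Big[\sum_i\beta_ia_1^*\delta_{w_i}-a_1^*\delta_z\Big]_1\lesssim r_1^k\le\xi.$$
Translate the set of $a$ found above by $(\beta_ia_1^*)_i$. It stays in the box, because the teacher lies in the interior.

For either type, we have constructed a set on which $[\mu_\theta]_\tau\lesssim\xi$. By Lemmas A.1 and C.1, after rescaling $\xi$ by a constant,
$$P_n(\epsilon)\gtrsim\xi^{(n_f-\tau)(N+M)+\Psi(\gamma^*)}=\epsilon^{\lambda_n}.\tag{13}$$

### D.2 Upper Bound on $P_n$

**Separating clusters.** Fix a configuration $w^0$ of incoming weights, and group the student and teacher neurons by position. In the odd case, first use the symmetry $(a_i,w_i)\mapsto(-a_i,-w_i)$ to bring opposite positions together. There are three kinds of cluster:

- a *teacher* cluster contains a teacher neuron;
- the *origin* cluster sits at $0$, and is distinguished only in the odd case;
- all other clusters are *free*.

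On a small neighborhood of $w^0$, apply (1) to monomials multiplied by fixed smooth cutoffs around the clusters. In the odd case apply it to $\mu_\theta^o$, with an even cutoff at the origin. By Lemma A.1, $\mathcal L\le\epsilon$ then implies $[\mu_j]_1\lesssim\xi$ for the part $\mu_j$ of $\mu_\theta$ in each teacher or free cluster, and $[\mu_j]_0\lesssim\xi$ in the origin cluster. The volume over this neighborhood is at most the product of the cluster volumes.

If some teacher cluster has no student, this volume is zero for small $\xi$. Otherwise, let $t_j$ be the number of students in cluster $j$, reduced by one for a teacher cluster. Then $\sum_jt_j=e:=n-n_f$.

**Small clusters.** We use that a fixed nonzero polynomial of degree at most $4$ is $O(\xi)$ on a part of a bounded set of volume only $O(\xi^{1/4})$. This follows from Lemma B.3 with $\nu=c\xi^{-1/4}$, since one of its derivatives is a nonzero constant.

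Let $u_i$ and $y_i$ be the first coordinates of $a_i$ and $w_i$. A nonempty free or origin cluster satisfies $\sum u_iy_i=O(\xi)$, so its volume is $O(\xi^{1/4})$.

In a teacher cluster, change coordinates so that $w^*=0$ and $a^*=e_1$. Then
$$\sum_ia_i=e_1+O(\xi),\qquad\sum_iu_iw_i=O(\xi),\qquad\sum_iu_iy_i^2=O(\xi).$$
Some $|u_i|$ is $\gtrsim1$, say for $i=1$. Given the other students, the first two relations confine $(a_1,w_1)$ to volume $O(\xi^{N+M})$. If $t_j\ge1$, multiplying the third relation by $u_1$ gives
$$\Big(\sum_{i>1}u_iy_i\Big)^2+\Big(1-\sum_{i>1}u_i\Big)\sum_{i>1}u_iy_i^2=O(\xi).$$
This polynomial is nonzero, so the constraint contributes a further factor $O(\xi^{1/4})$.

**Large clusters.** Proposition C.2 applies directly to free and origin clusters. For a teacher cluster, keep the normalization $w^*=0$ and $a^*=e_1$. Given $|z|\le1$ and $|a_0-e_1|\le\frac12$, translate every position by $z$, and multiply every outgoing weight by $I+(a_0-e_1)e_1^\top$. The teacher's atom becomes $-a_0\delta_z$, which we regard as one more student. This change of variables is injective and has Jacobian $\asymp1$. The cluster volume is therefore at most a constant times that of a free cluster with $t_j+2$ students.

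**Total cost.** Fix a large $t_0=t_0(N,M)$. For $t\ge t_0$ define
$$f_{\rm teach}(t)=\Gamma_1(t+1)-N-M,\qquad f_{\rm free}(t)=\Gamma_1(t-1),\qquad f_{\rm orig}(t)=\Gamma_0(t).$$
Set each function equal to $\frac14$ for $1\le t<t_0$, and to $0$ at $t=0$. With $f_j$ the function for the kind of cluster $j$, the neighborhood of $w^0$ contributes at most
$$\xi^{\,n_f(N+M)+\sum_jf_j(t_j)-o(1)}.\tag{14}$$

Let $f_*=f_{\rm teach}$ if $\tau=1$, and $f_*=f_{\rm orig}$ if $\tau=0$. Then $n_f(N+M)+f_*(e)=2\lambda_n$. Put $p=N/(N+1)$. The asymptotics of $D_k$ and $W_k$ give
$$\Gamma_\tau(t)\sim c_\tau t^p\ \text{ with }0<c_0<c_1,\qquad \Gamma_\tau(t+1)-\Gamma_\tau(t)=O(t^{p-1}).$$
So, for $t_0$ large, $f_*$ is strictly smaller on $t\ge t_0$ than the functions of the other kinds that can occur. All three functions are also at least $ct^p$. From here on, constants depend only on $N$ and $M$.

**One cluster is optimal.** We claim that, for $e\ge n_0(N,M)$, we have $\sum_jf_j(t_j)\ge f_*(e)$, with equality only when $w^0$ is collapsed. Let $u=e-\max_jt_j$, and fix a small $\zeta>0$.

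- If $u=0$, the claim is the strict comparison just made.
- If $0<u\le\zeta e$, the largest cluster contributes at least $f_*(e)-Cue^{p-1}$. The others together contribute at least $cu^p$, which exceeds $Cue^{p-1}$ for small $\zeta$.
- If $u>\zeta e$, every $t_j$ is at most $L=(1-\zeta)e$. As $L\to\infty$, we have $f_j(t)/t\ge(1-o(1))c_\tau L^{p-1}$ uniformly for $1\le t\le L$. The sum is then at least $(1-o(1))(1-\zeta)^{p-1}c_\tau e^p$, which exceeds $f_*(e)$ for large $e$.

Finitely many of the neighborhoods cover the box of incoming weights. Hence $P_n(\epsilon)\le\epsilon^{\lambda_n-o(1)}$. Together with (13), this proves Theorem 4.1. ∎

### D.3 Proof of Proposition 4.3

Put $D=D_k$ and $V=V_k(\{w_1,\dots,w_n\})$, which is positive almost everywhere. At the cost of a constant factor, assume that $w_1,\dots,w_D$ attain $V$.

Fix $0<s<\min\{M,(n-D)/W_k\}$. Given all other parameters, Lemma A.1 confines $a_1,\dots,a_D$ to volume
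$$\lesssim\min(1,\xi^D/V)^M\le(\xi^D/V)^s.$$
By maximality, each remaining $w_i$ lies in the set $E\subset Q$ where the Lagrange basis of $w_1,\dots,w_D$ is bounded by $1$. By (V1), $V_k(E)\lesssim V$, so Lemma B.2 gives $|E|\lesssim V^{1/(W_k+\eta)}$. For small $\eta$,
$$P_n(\epsilon)\lesssim\xi^{sD}\int_{Q^D} V^{-s+(n-D)/(W_k+\eta)}\,dw_1\cdots dw_D\lesssim\xi^{sD}.\qquad∎$$

### D.4 Proofs of Theorem 5.1 and Corollary 5.2

Remove any open neighborhood of the collapsed configurations from the box of incoming weights. What remains is covered by finitely many neighborhoods on which the exponent in (14) strictly exceeds $2\lambda_n$. By (13), its conditional probability tends to zero. If $\mathcal L(\theta_l)\to0$ and the incoming weights of $\theta_l$ approach the collapsed configurations, then every limit point of $\theta_l$ lies in $\mathcal M$. Compactness of the box now gives Theorem 5.1.

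By Theorem 3.1, the nonzero Hessian spectrum is that of the positive definite restriction of $K^{1/2}GK^{1/2}$ to the range of $K$. This range contains the coordinate vectors of each $c_j$, whose Rayleigh quotients are $m_j\,\mathbb E\,\sigma(v_j\cdot x)^2$. On $\mathcal M$ the $v_j$ are the teacher's weights, one $m_j$ equals $n-n_f+1$, and another equals $1$. This gives the lower bound on $\kappa$.

For the upper bound, let $t=\lfloor(n-n_f)/(2Mn_f)\rfloor\ge1$ and $c=\|a_1^*\|_\infty$. Start from the teacher. At each $w_j^*$ and for each $l\le M$, add $t$ pairs of neurons with outgoing weights $\pm ce_l$. Put the fewer than $2Mn_f$ leftover neurons at $w_1^*$, with zero outgoing weight. This is a global minimum in the box, with $m_j\asymp t$ and $A_j=a_j^*a_j^{*\top}+2tc^2I$. Hence $\kappa\le\kappa(K)\kappa(G)$ is bounded independently of $n$. ∎

## E Related Work

**Geometry of overparameterization.** Fukumizu and Amari (2000) and Şimşek et al. (2021) describe the solutions created by adding neurons. Theorem 3.1 follows the factorization $B^\top HB$ of Sareen et al. (2026), with a larger Gram matrix in place of the teacher's Hessian. Their diagonal formula also covers deep networks, which we do not treat. Kobialka et al. (2026) study how a Bayesian posterior spreads along splitting directions in ReLU networks.

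**Learning coefficients.** Watanabe (2009) relates the volume exponent to the Bayesian free energy and generalization error. The use of a round cluster to bound it from above goes back to Watanabe (2001), and is developed by Aoyagi (2013), Kurumadani (2026) and Watanabe (2026). Aoyagi (2019) collects further upper bounds, with exact values for one input or very few hidden units. Our ellipsoidal clusters mirror the case of reduced rank regression (Aoyagi and Watanabe, 2005b). The main new ingredient here is the matching lower bound on the exponent, through Lemma B.4 and Proposition C.2.

**Techniques.** Comparisons like Lemma A.1 are familiar from Aoyagi's work and from mixture models (Wu and Yang, 2020). Lemma A.2 is a dual form of the determinant that Watanabe obtains by integrating out the output layer. Lemma B.2 is a nonconcentration inequality of the kind studied by Gressman (2019), and we do not claim it as new. It is analogous to the fact that the $\delta$-invariant of Fujita and Odaka (2018) equals one for projective space, and this analogy suggested Lemma B.4. Choosing a subset to maximize a density ratio, as in that lemma, is modeled on the two-ends reduction of Wolff (1995).
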